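# ON THE ERROR ANALYSIS OF A LEAST-SQUARES PENALTY METHOD FOR OPTIMIZATION AND CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex quadratic functional, coercive in the control, subject to a well-posed linear state equation in Hilbert spaces. For this problem, Bochev and Gunzburger introduced a least-squares penalty method whose error is bounded by a constant times the sum of the penalty parameter and the best approximation error, for arbitrary conforming subspaces. We give a short proof of their theorem that uses no saddle-point theory. In the least-squares inner product, the method becomes a single equation containing two nonnegative operators, and the error in the state satisfies an equation of the same form. One elementary lemma about that equation yields existence, uniqueness, and the error estimate. Their estimates for the regularized Galerkin optimality system follow in the same way, under their inf-sup assumption in the discrete case.

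**Key words.** Optimal control, least-squares finite element methods, penalty methods, error estimates

**AMS subject classifications.** 65N30, 65N15, 49J20, 49K20

## 1. Introduction.

A finite element method for a control problem has to approximate a state and a control while enforcing the equation that couples them. If that equation is enforced by a penalty, one would like the method to have

- *no discrete stability condition*, so that any conforming spaces may be used; and
- *no locking*, so that the error bound does not deteriorate as the penalty parameter $\epsilon$ tends to zero.

Bochev and Gunzburger [1] obtained both properties by putting the state equation in least-squares form, perturbing the resulting optimality system, and discretizing before eliminating the multiplier. Their error estimate [1, Theorem 6.1] is the main result of that paper and the subject of this one. See also [2, Chapter 11] for an account of least-squares methods in control.

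The usual approach to such estimates is through Brezzi's theory [3]. One verifies coercivity on the kernel of the constraint and an inf-sup condition, and then invokes theorems on the solvability, perturbation, and approximation of saddle-point problems. This is the argument of [1, §5]; Theorem 6.1 is stated there without a separate proof. For $\epsilon=0$, concise versions are given by Gantner and Stevenson [6, §4.1] and by Führer and Karkulik [5, Theorems 5 and 10]. General perturbation estimates with explicit constants were recently obtained by Farrell, Neilan, Parker, and Scott [4, §3].

A second approach is to prove an inf-sup condition for the whole system, using a test function with a parameter chosen to absorb the cross terms. Hong, Kraus, Lymbery, and Philo [10, Theorem 2.14] do this for perturbed saddle-point problems. Gaspoz, Kreuzer, Veeser, and Wollner [7, §§2–3] do it for unpenalized control problems, and theirs is the work closest to ours. They eliminate the control, observe that two semidefinite blocks remain beside the state operator and its adjoint, and adapt the norms to the state operator.

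We use those ideas but carry the elimination one step further. What remains, in both the continuous and discrete problems and for every $\epsilon\ge0$, is
$$
y=u+M(f-Ay),\qquad A\ge0,\quad M\ge0 .
$$
The penalty merely adds a nonnegative term to $M$. The ingredients are classical: see Lions [11] and Hackbusch [8] for the reduction of optimality systems to one operator equation, and [9] for the matrix inversion identity behind Lemma 4.1. Our contribution is the resulting proof, in which a single error identity accounts for both penalization and discretization.

In §2 we state the problem, and in §3 we introduce the least-squares inner product. The main theorem is proved in §4. In §5 we deduce [1, Theorems 5.1 and 5.2], and in §6 we compare the available arguments.

## 2. The control problem and its assumptions.

Let $\Phi$, $\widehat\Phi$, $\Theta$, and $\Lambda$ be real Hilbert spaces, with $\Phi$ continuously embedded in $\widehat\Phi$. Let $a_1$ and $a_2$ be bounded, symmetric bilinear forms on $\widehat\Phi$ and $\Theta$, respectively, such that, for some $K_2>0$,
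$$
a_1(v,v)\ge0\quad\forall\,v\in\widehat\Phi,\qquad a_2(\nu,\nu)\ge K_2\|\nu\|_\Theta^2\quad\forall\,\nu\in\Theta. \tag{2.1}
$$
Let $B_1:\Phi\to\Lambda^*$ and $B_2:\Theta\to\Lambda^*$ be bounded linear operators such that, for some $k_1>0$,
$$
\|B_1v\|_{\Lambda^*}\ge k_1\|v\|_\Phi\quad\forall\,v\in\Phi,\qquad B_1^*\psi\ne0\quad\forall\,\psi\in\Lambda\setminus\{0\}. \tag{2.2}
$$
These are the assumptions (2.3) and (2.5) of [1]. By (2.2), $B_1$ is injective with closed and dense range, so it is an isomorphism.

For data $\widehat\phi\in\widehat\Phi$ and $g\in\Lambda^*$, the *control problem* is
$$
\min_{(\phi,\theta)\in\Phi\times\Theta}\ \mathcal J(\phi,\theta)=\tfrac12a_1(\phi-\widehat\phi,\phi-\widehat\phi)+\tfrac12a_2(\theta,\theta)
\quad\text{subject to}\quad B_1\phi+B_2\theta=g. \tag{2.3}
$$
We set
$$
S=-B_1^{-1}B_2,\qquad \phi_g=B_1^{-1}g,\qquad N=\|g\|_{\Lambda^*}+\|\widehat\phi\|_{\widehat\Phi},
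$$
so that the constraint reads $\phi=\phi_g+S\theta$.

The method involves a bounded, self-adjoint operator $D:\Lambda\to\Lambda^*$ and a bounded, symmetric bilinear form $\widetilde d$ on $\Phi$ such that, for some $k_d>0$,
$$
\langle D\psi,\psi\rangle\ge k_d\|\psi\|_\Lambda^2\quad\forall\,\psi\in\Lambda,\qquad \widetilde d(v,v)\ge0\quad\forall\,v\in\Phi. \tag{2.4}
$$
In [1], $\widetilde d$ is also coercive; the error estimate does not need this.

The letter $C$ denotes constants that depend only on $K_2$, $k_1$, $k_d$, and the norms of the embedding, forms, and operators just introduced. In particular, $C$ is independent of $\epsilon$, the subspaces, and the data.

For a bounded operator on a Hilbert space, $M\ge0$ means that $M$ is self-adjoint and nonnegative. Besides the Riesz representation theorem, we use two textbook facts. A bounded, self-adjoint operator with coercivity constant $k$ has an inverse of norm at most $1/k$. An operator $M\ge0$ has a self-adjoint square root $R$, and $\|R\|^2=\|M\|$.

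## 3. The least-squares inner product for the constraint equation.

The least-squares form of the constraint is built from
$$
\widetilde b_1(u,v)=\langle B_1u,Tv\rangle,\qquad
\widetilde b_2(\nu,v)=\langle B_2\nu,Tv\rangle,\qquad
\widetilde g_1(v)=\langle g,Tv\rangle, \tag{3.1}
$$
where $T=D^{-1}B_1$. These agree with [1, (3.9)–(3.11)], since $D$ is self-adjoint.

The map $T:\Phi\to\Lambda$ is an isomorphism and $\widetilde b_1(u,v)=\langle DTu,Tv\rangle$. By (2.4), $\widetilde b_1$ is therefore an inner product whose norm is equivalent to $\|\cdot\|_\Phi$. By (2.1), the same is true of $a_2$ and $\|\cdot\|_\Theta$.

*From now on, $\Phi$ carries the inner product $\widetilde b_1$ and $\Theta$ carries the inner product $a_2$.* Both are written $(\cdot,\cdot)$. Adjoints, orthogonality, and norms without subscripts refer to them. Since $B_2=-B_1S$ and $g=B_1\phi_g$,
$$
\widetilde b_2(\nu,v)=-(S\nu,v),\qquad \widetilde g_1(v)=(\phi_g,v). \tag{3.2}
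$$
The Riesz theorem provides operators $A\ge0$ and $G\ge0$ on $\Phi$ and an element $f\in\Phi$ with
$$
(Au,v)=a_1(u,v),\qquad (Gu,v)=\widetilde d(u,v),\qquad (f,v)=a_1(\widehat\phi,v)\qquad\forall\,u,v\in\Phi. \tag{3.3}
$$
By the norm equivalences, $\|A\|+\|G\|+\|S\|\le C$ and $\|f\|+\|\phi_g\|\le CN$.

## 4. The method based on the least-squares constraint.

Let $\Phi^h\subset\Phi$ and $\Theta^h\subset\Theta$ be closed subspaces, let $X^h=\Phi^h\times\Theta^h\times\Phi^h$, and let $\epsilon\ge0$. The method seeks $x_\epsilon^h=(\phi_\epsilon^h,\theta_\epsilon^h,\mu_\epsilon^h)\in X^h$ such that
$$
\left\{
\begin{aligned}
a_1(\phi_\epsilon^h,v)+\widetilde b_1(v,\mu_\epsilon^h)&=a_1(\widehat\phi,v)&&\forall\,v\in\Phi^h,\\
a_2(\theta_\epsilon^h,\nu)+\widetilde b_2(\nu,\mu_\epsilon^h)&=0&&\forall\,\nu\in\Theta^h,\\
\widetilde b_1(\phi_\epsilon^h,w)+\widetilde b_2(\theta_\epsilon^h,w)-\epsilon\,\widetilde d(\mu_\epsilon^h,w)&=\widetilde g_1(w)&&\forall\,w\in\Phi^h.
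\end{aligned}\right. \tag{4.1}
$$
For finite element spaces, this is [1, (6.10)]. For $\Phi^h=\Phi$ and $\Theta^h=\Theta$, it is the perturbed optimality system [1, (6.8)], whose solution we denote by $x_\epsilon$. If also $\epsilon=0$, it is the optimality system [1, (6.3)], whose solution we denote by $x=(\phi,\theta,\mu)$.

### 4.1. Reduction to a single equation.

Let $P$ and $Q$ be the orthogonal projections onto $\Phi^h$ and $\Theta^h$. By (3.2) and (3.3), the three equations in (4.1) say exactly that
$$
\mu_\epsilon^h=P(f-A\phi_\epsilon^h),\qquad
\theta_\epsilon^h=QS^*\mu_\epsilon^h,\qquad
\phi_\epsilon^h=P(\phi_g+S\theta_\epsilon^h+\epsilon G\mu_\epsilon^h). \tag{4.2}
$$
The first two give the multiplier and the control in terms of the state. Substitution in the third leaves
$$
\phi_\epsilon^h=P\phi_g+M(f-A\phi_\epsilon^h),\qquad\text{where}\quad M=P(SQS^*+\epsilon G)P. \tag{4.3}
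$$
Since $Q\ge0$ and $G\ge0$, we have $M\ge0$. Since $\|P\|,\|Q\|\le1$, we have $\|M\|\le C(1+\epsilon)$.

**Lemma 4.1.** *Let $A\ge0$ and $M\ge0$ be operators on a Hilbert space. Then, for any elements $u$ and $f$, the equation $y=u+M(f-Ay)$ has a unique solution, and*
$$
\|y-u\|\le\|M\|\,\|f-Au\|.
$$

*Proof.* Let $R=M^{1/2}$. The equation is equivalent to the pair $y=u+Rz$, $z=R(f-Ay)$, and hence to
$$
y=u+Rz,\qquad (I+RAR)z=R(f-Au).
$$
Since $RAR\ge0$, the last equation has a unique solution, and $\|z\|\le\|R\|\,\|f-Au\|$. The bound follows from $\|R\|^2=\|M\|$. □

### 4.2. The error estimate.

For a triple $\xi=(v,\nu,w)\in\Phi\times\Theta\times\Phi$, let
$$
\|\xi\|_X=\|v\|_\Phi+\|\nu\|_\Theta+\|w\|_\Phi,\qquad E^h(\xi)=\inf_{\xi^h\in X^h}\|\xi-\xi^h\|_X .
$$
Thus $E^h(\xi)$ is the sum of the best approximation errors of the three components.

**Theorem 4.1.** *Assume (2.1), (2.2), and (2.4). Then, for all closed subspaces $\Phi^h$ and $\Theta^h$ and all $\epsilon\ge0$, the system (4.1) has a unique solution, and*
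$$
\|x_\epsilon^h\|_X\le C(1+\epsilon)N. \tag{4.4}
$$
*In particular, $x_\epsilon$ and $x=(\phi,\theta,\mu)$ are well defined. Moreover, $(\phi,\theta)$ is the unique solution of (2.3), and*
$$
\|x-x_\epsilon^h\|_X\le C\epsilon\big(\|g\|_{\Lambda^*}+\|\widehat\phi\|_{\widehat\Phi}\big)+C\min\{E^h(x),\,E^h(x_\epsilon)\}. \tag{4.5}
$$

The bound with $E^h(x_\epsilon)$ is the estimate (6.12) of [1, Theorem 6.1].

*Proof.* By Lemma 4.1, (4.3) has a unique solution, and $\|\phi_\epsilon^h\|\le C(1+\epsilon)N$. The first two formulas in (4.2) then give the unique solvability of (4.1) and the bound (4.4).

For the full spaces and $\epsilon=0$, (4.2) reads
$$
\mu=f-A\phi,\qquad \theta=S^*\mu,\qquad \phi=\phi_g+S\theta. \tag{4.6}
$$
Hence the pairs satisfying the constraint are $(\phi+S\nu,\theta+\nu)$ with $\nu\in\Theta$, and
$$
\mathcal J(\phi+S\nu,\theta+\nu)-\mathcal J(\phi,\theta)
=(\theta-S^*\mu,\nu)+\tfrac12(AS\nu,S\nu)+\tfrac12\|\nu\|^2\ge\tfrac12\|\nu\|^2 .
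$$
So $(\phi,\theta)$ is the unique minimizer.

Now let $e=\phi_\epsilon^h-\phi$. Inserting $f=\mu+A\phi$ and $\phi_g=\phi-S\theta$ in (4.3), and using $\theta=S^*\mu$, gives the error identity
$$
e=r-MAe,\qquad r=(P\phi-\phi)+PS\big[(Q\theta-\theta)+QS^*(P\mu-\mu)\big]+\epsilon PGP\mu. \tag{4.7}
$$
Subtracting the first two formulas of (4.6) from those of (4.2) gives the other two errors:
$$
\mu_\epsilon^h-\mu=(P\mu-\mu)-PAe,\qquad
\theta_\epsilon^h-\theta=(Q\theta-\theta)+QS^*(\mu_\epsilon^h-\mu). \tag{4.8}
$$
Each of the projection errors $P\phi-\phi$, $Q\theta-\theta$, and $P\mu-\mu$ has norm at most $CE^h(x)$. Also, $\|\mu\|\le CN$ by (4.4). Therefore $\|r\|\le C(\epsilon N+E^h(x))$.

Suppose that $\epsilon\le1$. Lemma 4.1, applied to (4.7) with $(r,0)$ in place of $(u,f)$, gives $\|e\|\le(1+\|M\|\|A\|)\|r\|\le C\|r\|$. Together with (4.8), this yields
$$
\|x-x_\epsilon^h\|_X\le C\big(\epsilon N+E^h(x)\big).
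$$
For the full spaces, this inequality says that $\|x-x_\epsilon\|_X\le C\epsilon N$. Hence $E^h(x)\le E^h(x_\epsilon)+C\epsilon N$, and (4.5) follows.

If $\epsilon>1$, then (4.4) alone gives $\|x-x_\epsilon^h\|_X\le\|x\|_X+\|x_\epsilon^h\|_X\le C\epsilon N$. □

**Remark 4.1.** If $\widetilde d$ is coercive, as in [1], the square root can be replaced by an explicit factor. Give $\Theta\times\Phi$ the inner product $a_2+\widetilde d$ and set $R(\nu,w)=P(SQ\nu+\sqrt\epsilon\,Gw)$. Then $R^*v=(QS^*Pv,\sqrt\epsilon\,Pv)$ and $M=RR^*$. The proof of Lemma 4.1 goes through with $z=R^*(f-Ay)$ and the operator $I+R^*AR$. The penalty thus acts as a second control that enters the state equation with weight $\sqrt\epsilon$.

**Remark 4.2.** If $\widetilde d$ is coercive and $\epsilon>0$, one may eliminate $\mu_\epsilon^h$ through the third equation of (4.1), which gives the symmetric system [1, (6.11)]. Put $G_h=PG|_{\Phi^h}$. The quadratic form of that system at $(v,\nu)\in\Phi^h\times\Theta^h$ is
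$$
(Av,v)+\|\nu\|^2+\frac1\epsilon(G_h^{-1}\rho,\rho)\ \ge\ \|\nu\|^2+\frac{\|\rho\|^2}{\epsilon\|G\|},\qquad \rho=v-PS\nu .
$$
Since $\|v\|\le\|\rho\|+\|S\|\|\nu\|$, the form is coercive uniformly in the subspaces and in $0<\epsilon\le1$.

## 5. The method based on direct penalization.

Penalizing the original constraint leads instead to the regularized Galerkin system [1, (5.10), (5.27)]: find $(\phi_\epsilon^h,\theta_\epsilon^h,\lambda_\epsilon^h)\in\Phi^h\times\Theta^h\times\Lambda^h$ such that
$$
\left\{
\begin{aligned}
a_1(\phi_\epsilon^h,v)+\langle B_1v,\lambda_\epsilon^h\rangle&=a_1(\widehat\phi,v)&&\forall\,v\in\Phi^h,\\
a_2(\theta_\epsilon^h,\nu)+\langle B_2\nu,\lambda_\epsilon^h\rangle&=0&&\forall\,\nu\in\Theta^h,\\
\langle B_1\phi_\epsilon^h+B_2\theta_\epsilon^h-\epsilon D\lambda_\epsilon^h,\psi\rangle&=\langle g,\psi\rangle&&\forall\,\psi\in\Lambda^h.
\end{aligned}\right. \tag{5.1}
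$$
For finite-dimensional subspaces, it is assumed in [1, (3.2)] that, with $\kappa>0$ independent of $h$,
$$
\sup_{0\ne\psi\in\Lambda^h}\frac{\langle B_1v,\psi\rangle}{\|\psi\|_\Lambda}\ge\kappa\|v\|_\Phi\quad\forall\,v\in\Phi^h,\qquad
(B_1^*\psi)|_{\Phi^h}\ne0\quad\forall\,\psi\in\Lambda^h\setminus\{0\}. \tag{5.2}
$$
The two cases of the next result contain Theorems 5.1 and 5.2 of [1], respectively.

**Corollary 5.1.** *Assume (2.1), (2.2), and the condition on $D$ in (2.4). Let $\Phi^h$, $\Theta^h$, and $\Lambda^h$ be either (a) the full spaces or (b) finite-dimensional subspaces satisfying (5.2). Then (5.1) has a unique solution for every $\epsilon\ge0$. If $(\phi,\theta,\lambda)$ is the solution in case (a) with $\epsilon=0$, then $(\phi,\theta)$ solves (2.3) and*
$$
\begin{aligned}
&\|\phi-\phi_\epsilon^h\|_\Phi+\|\theta-\theta_\epsilon^h\|_\Theta+\|\lambda-\lambda_\epsilon^h\|_\Lambda\\
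&\qquad\le C\Big(\epsilon N+\inf_{v\in\Phi^h}\|\phi-v\|_\Phi+\inf_{\nu\in\Theta^h}\|\theta-\nu\|_\Theta+\inf_{\psi\in\Lambda^h}\|\lambda-\psi\|_\Lambda\Big).
\end{aligned}
$$
*In case (a) the infima vanish. In case (b), $C$ depends also on $\kappa$.*

*Proof.* Substitute $\lambda_\epsilon^h=T\mu_\epsilon^h$ and $\psi=Tw$. By (3.1), the system (5.1) becomes (4.1) with $\widetilde d=\widetilde b_1$, that is, $G=I$, except that $\mu_\epsilon^h$ and $w$ now range over $W=T^{-1}\Lambda^h$. In case (a), $W=\Phi$, so Theorem 4.1 applies as it stands, with $\lambda=T\mu$.

In case (b), define $Pu\in\Phi^h$ by $(Pu-u,w)=0$ for all $w\in W$. This is the usual Petrov–Galerkin projection; see, e.g., [12]. By (5.2), the defining linear system is square and nonsingular, and $\kappa\|Pu\|_\Phi\le\|B_1u\|_{\Lambda^*}$. Hence $\|P^*\|=\|P\|\le C$. The projection $P$ has range $\Phi^h$ and kernel $W^\perp$, so $P^*$ is the projection with range $W$ and kernel $(\Phi^h)^\perp$.

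The system is therefore (4.2) with its first formula replaced by $\mu_\epsilon^h=P^*(f-A\phi_\epsilon^h)$. Consequently, (4.3) holds with
$$
M=P(SQS^*+\epsilon I)P^*\ge0,\qquad \|M\|\le C(1+\epsilon),
$$
and (4.7) and (4.8) hold with $P\mu$ and $PAe$ replaced by $P^*\mu$ and $P^*Ae$. Any bounded projection $\Pi$ satisfies $\|u-\Pi u\|\le(1+\|\Pi\|)\|u-v\|$ for all $v$ in its range. Since $T$ is an isomorphism, the norms of $P\phi-\phi$, $Q\theta-\theta$, and $P^*\mu-\mu$ are thus bounded by $C$ times the three infima.

Lemma 4.1 applied to (4.3) now gives unique solvability and (4.4), hence the estimate for $\epsilon>1$. Applied to (4.7), and combined with (4.8), it gives the estimate for $\epsilon\le1$. □

## 6. Concluding discussion.

Table 1 lists what each of the arguments mentioned in §1 relies on for stability.

**Table 1.** *Routes to a stability estimate.*

| Argument | Covers $\epsilon>0$ | Source of stability |
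|---|---|---|
| [1, §5] | yes | kernel coercivity and an inf-sup condition, then quoted saddle-point and penalty theorems |
| [5], [6] | no | the same two conditions, then Brezzi's theorem |
| [4] | yes | Brezzi's conditions and a splitting into the kernel and a complement |
| [7] | no | a test function with a tuned parameter, then inf-sup theory |
| [10] | yes | fitted norms and a test function with a tuned parameter, then Babuška's theorem |
| §4 | yes | $I+RAR\ge I$ |

The proof in §4 neither quotes nor reproves a general saddle-point theorem. It has no kernel splitting, no inf-sup estimate for the coupled system, and no cross terms to absorb. Its whole stability analysis is Lemma 4.1, and the discretization and penalty errors are read off together from (4.7). This economy comes from using the invertibility of the state operator directly. The theorems in [4] and [10] apply to saddle-point problems without that structure, and we have not tried to match the explicit constants of [4] or [7].

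The proof also locates the difference between the methods of §4 and §5. Both reduce to (4.3). For direct penalization, the projection $P$ is in general oblique, and (5.2) serves to define and bound it. For the least-squares constraint, $P$ is orthogonal, so $\|P\|\le1$ for every choice of subspace.
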